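\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[small,bf]{caption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newfloat{Algorithm}{hbtp}{lop}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\mc}{\mathrm{maxcut}}
\newcommand{\etal}{{\it et al.}}

\begin{document}

\title{A conditional converse to the $D^2$-sampling PTAS\\ for every Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaiswal, Kumar, and Yadav~\cite{jky} showed that if a distance measure has four properties, then $D^2$-sampling gives a $(1+\eps)$-approximate $k$-clustering in time $nd\cdot 2^{\tilde O(kf)}$, where $f$ is the number of samples needed to approximate one center.
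We prove a converse for every Bregman divergence, applied coordinatewise in unbounded dimension.
Assume non-uniform Gap-ETH, measure time by circuit size, and let $k\ge3$ and $\eps$ be small.
If the divergence has the four properties, then time $2^{\Omega(kf)}$ is necessary, where $f$ is the optimal sample size of that divergence.
If it lacks any of them, then doubly exponential time $2^{k\cdot 2^{\Omega(1/\eps)}}$ is necessary.
\end{abstract}

\section{Introduction}
This note asks how far the main theorem of Jaiswal, Kumar, and Yadav~\cite{jky} can be improved.
That theorem covers a whole class of distance measures, and it bounds the time for finding $k$ centers by a statistical quantity, the sample size for finding one.
A single hard measure would not settle the question.
Other measures in the class might allow much faster algorithms than their sample size suggests, and measures outside the class might be just as easy.
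We rule out both possibilities for all Bregman divergences.
The proofs are self-contained apart from the hardness of Max-Cut.

\paragraph{Generalized $k$-median problem and Bregman divergences}
Let $\X\subseteq\mathbb{R}^r$ be convex with nonempty interior, and let $\phi$ be strictly convex and continuously differentiable on $\X$.
Its {\em Bregman divergence} is
$$D(p,c)=\phi(p)-\phi(c)-\langle\nabla\phi(c),p-c\rangle .$$
Subject to smoothness, these are exactly the distance measures with the centroid property used in~\cite{jky} (see~\cite{bgw}).
We fix $D$ and extend it to $\X^d$, for every $d$, by $D(p,c)=\sum_{j=1}^d D(p_j,c_j)$.
The input is a multiset $P\subseteq\X^d$ of $n$ points, and we seek a set $C\subseteq\X^d$ of $k$ centers minimizing $\sum_{p\in P}\min_{c\in C}D(p,c)$.
The choice $\phi(x)=x^2$ gives $k$-means, and $\phi(x)=x\ln x$ gives generalized Kullback--Leibler (KL) clustering.

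\paragraph{Related work}
The analysis in~\cite{jky} of the algorithm of Jaiswal, Kumar, and Sen~\cite{jks} gives running time $nd\cdot2^{\tilde O(kf)}$, and $f=O(1/\eps)$ for $k$-means.\footnote{Throughout, $\tilde O$ suppresses one factor of $\log(k/\eps)$.}
Ackermann \etal~\cite{abs} had obtained a bound of the same form from the algorithm of Kumar \etal~\cite{kss}.

The lower bounds we know of concern particular measures.
For $k$-means, Cohen-Addad \etal~\cite{ckss} derived a bound of $2^{(k/\eps)^{1-o(1)}}$ for $k\gg1/\eps$ from a new hypothesis about expanders.
Karthik and Minzer~\cite{km} refuted that hypothesis in the relevant range and proved the same bound from Almost ETH.
They also report supplementary results that remove the condition $k\gg 1/\eps$ and cover the $\ell_1$ metric, and they ask whether time $2^{o(k/\eps)}\cdot\mathrm{poly}(n,d)$ is possible.
For KL clustering with $k$ part of the input, Cicalese and Laber~\cite{cl} proved APX-hardness.

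\paragraph{Our contributions}
Let $f_D(\eps)$ be the smallest sample size that works for $D$ (Definition~\ref{def:f}).
Our main result, Theorem~\ref{thm:main}, is the following dichotomy.
It holds under non-uniform Gap-ETH, for every Bregman divergence $D$, all $k\ge3$ and all small $\eps$.
\begin{itemize}
\item If $D$ satisfies the hypotheses of~\cite{jky}, then a $(1+\eps)$-approximation needs time $2^{\Omega(k f_D(\eps))}$.
So the exponent in~\cite{jky} is optimal for {\em each} such $D$, up to its logarithmic factor.
\item Otherwise it needs time $2^{k\cdot2^{\Omega(1/\eps)}}$.
\end{itemize}
In the first case $f_D$ is bounded by a polynomial in $1/\eps$.
Hence, for fixed $k\ge3$, no Bregman divergence has a complexity strictly between $2^{\mathrm{poly}(1/\eps)}$ and $2^{2^{\Omega(1/\eps)}}$.

Both cases come from one deterministic reduction, whose output has all its coordinates in a set of three points of $\X$.
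Non-uniformity is used only to choose these points and the size parameter of the reduction.
When they are explicit, ordinary Gap-ETH suffices (Theorem~\ref{thm:explicit}).
For $k$-means this gives a negative answer to the question of~\cite{km}, under a stronger assumption than theirs.
We do not treat $k=2$, we do not determine the logarithmic factor, and we prove no upper bound in the second case.

Several ingredients are borrowed.
Incidence vectors of graphs were used for $k$-means by Awasthi \etal~\cite{acks}, and coordinates that name a cluster appear in~\cite{ckss,km}.
Our passage from Max-Cut to three or more terminals is in the spirit of Dahlhaus \etal~\cite{djpsy}.
The link between approximate symmetry and the approximate triangle inequality is known from the study of the Monge--Amp\`ere equation~\cite{fm}.
Lemma~\ref{lem:sample} uses the standard leave-one-out argument, and Lemma~\ref{lem:pair} uses the idea of Riesz's rising sun lemma.

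\paragraph{Organization}
Section~\ref{sec:pre} fixes the definitions and the computational model.
Section~\ref{sec:main} contains the reduction and the proof of the main theorem.
Section~\ref{sec:kmeans} treats $k$-means and other explicit divergences.

\section{Preliminaries}\label{sec:pre}

We write $\Delta_k(P)$ for the optimal cost with $k$ centers and $\Gamma(P)$ for the mean of $P$.
Every Bregman divergence has the {\em centroid property}: for every $c$,
\begin{equation}\label{eq:centroid}
\sum_{p\in P}D(p,c)=\Delta_1(P)+|P|\cdot D(\Gamma(P),c).
\end{equation}
An algorithm is required to output a {\em clustering}, that is, a partition of $P$ into at most $k$ parts $P_i$ that keeps the copies of each point together.
Its cost is $\sum_i\Delta_1(P_i)$.
A set of centers gives a clustering of no greater cost, by sending each point to its nearest center.
The other three properties used in~\cite{jky} are as follows.

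\begin{definition}[Sampling property and $f_D$]\label{def:f}
A sample size $m$ is $(\eps,\delta)$-good if, for every $d$ and every finite multiset $P\subseteq\X^d$, the mean $Z$ of $m$ independent uniform samples from $P$ satisfies $\sum_{p\in P}D(p,Z)\le(1+\eps)\Delta_1(P)$ with probability at least $1-\delta$.
We say that $D$ has the sampling property if a good size exists for all $0<\eps,\delta\le1$.
In that case $f_D(\eps)$ is the least $(\eps,0.2)$-good size.
\end{definition}

\begin{definition}[Approximate triangle inequality]
$D$ satisfies the $\alpha$-approximate triangle inequality if $D(p,q)\le\alpha\,(D(p,c)+D(c,q))$ for all $p,q,c\in\X$.
\end{definition}

\begin{definition}[Approximate symmetry]
For $0<\beta\le1$, $D$ is $\beta$-symmetric if $D(q,p)\ge\beta\, D(p,q)$ for all $p,q\in\X$.
\end{definition}

We call $D$ {\em admissible} if it has all these properties, for some $\alpha$ and $\beta$.
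The same $\alpha$ and $\beta$ then work on every $\X^d$.

\begin{theorem}[\cite{jky}]\label{thm:jky}
For admissible $D$, a $(1+\eps)$-approximation can be found with constant probability in time $O\big(nd\cdot2^{\tilde O(k f_D(\eps/A))}\big)$, where $A$ depends only on $\alpha$ and $\beta$.
Arithmetic operations and evaluations of $D$ on $\X$ count as single steps.
\end{theorem}

\noindent
Corollary~\ref{cor:f} will show that $f_D(\eps/A)=O(f_D(\eps))$.

Gap-ETH~\cite{dinur16,mr} asserts that, for some constants $c_0,\rho_0>0$, no randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas with at most $N$ clauses from those in which every assignment violates a $\rho_0$ fraction of the clauses.
By {\em non-uniform Gap-ETH} we mean that, for all large $N$, no Boolean circuit of size $2^{c_0N}$ does so.

\begin{theorem}[\cite{py,ak}]\label{thm:cut}
Under Gap-ETH there is a rational constant $0<\rho\le1$ for which the following task needs time $2^{\Omega(N)}$: given a graph $G=(V,E)$ of maximum degree at most $3$ with at most $N$ edges, find a cut of size at least $\mc(G)-\rho|E|$.
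Under non-uniform Gap-ETH it needs circuits of size $2^{\Omega(N)}$ for all large $N$.
\end{theorem}

\noindent
Indeed, the cited papers give an L-reduction from Max-3SAT to this Max-Cut problem.
It has linear size, because it increases the optimum by at most a constant factor and $\mc(G)\ge|E|/2$.

An arbitrary $\phi$ need not be computable, so we state the general lower bound for circuits.

\begin{definition}\label{def:needs}
For given $D$, $k$ and $\eps$, a $(1+\eps)$-approximation {\em needs time $2^{\Omega(L)}$} if there are a three-point set $\Sigma\subseteq\X$ and integers $n,d=O(L)$ with the following property.
Every Boolean circuit that reads $n$ points of $\Sigma^d$ as an array of symbols, and always outputs a $(1+\eps)$-approximate clustering, has size $2^{\Omega(L)}$.
\end{definition}

\noindent
The circuit may depend arbitrarily on $D$, $\Sigma$, $k$ and $\eps$.
In particular it may store the $O(f_D(\eps)^2)$ values of $D$ that the algorithm of Theorem~\ref{thm:jky} uses on such inputs.
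Since $n,d=O(L)$, factors polynomial in $n$ and $d$ do not affect the bound.

\section{Our Reduction and Analysis}\label{sec:main}

\begin{definition}[Hard pair]\label{def:pair}
Let $K\ge1$ and $m\ge2$ be integers, and let $y,\,y+mv\in\X$ with $v\ne0$.
Put
$$\gamma=D(y+2v,y)-2D(y+v,y)>0,\qquad \Phi(z)=D(y+zv,y)/\gamma\quad(0\le z\le m).$$
The pair $(y,v)$ is {\em $(K,m,S)$-hard} if $\Phi'(z)\le Kz$ for all $0\le z\le m$, and $\Phi'(m)\le S$.
\end{definition}

The reduction is shown in Algorithm~\ref{fig:red}.
It first turns the graph into {\em items}, each of which must choose between two of $k$ labels, and {\em links}, which ask their two ends to make the same choice.
Each label is represented by an {\em anchor}, a point of multiplicity $m$.
The anchors are heavy enough that each deserves a center of its own.
They are also very close to each other, compared with the distances between items.
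As a result, the best choice for an item is decided by its links.

\begin{Algorithm}[h]
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Build-instance$(G,k,m,K,y,v)$}\hfill ($G=(V,E)$ has $N$ edges and no isolated vertices)
\begin{enumerate}
\item[(1)] Let $k'=\lfloor k/3\rfloor$ and $\Lambda=24K$.
Split $V$ into $k'$ groups of size at most $\lceil 2N/k'\rceil$, and let $g(u)$ be the group of $u$.
The $k$ labels are the pairs $(t,i)$ with {\em type} $t\in\{0,1,2\}$ and $1\le i\le k'$, together with $k-3k'$ unused labels.
\item[(2)] Create an item for each $u\in V$, and items $a_{uw},b_{uw}$ for each ordered pair $(u,w)$ of adjacent vertices. Their lists are
$$u:\{(0,g(u)),(1,g(u))\},\quad a_{uw}:\{(1,g(u)),(2,g(u))\},\quad b_{uw}:\{(2,g(u)),(0,g(w))\}.$$
For each such ordered pair, create the links $\{u,a_{uw}\}$, $\{a_{uw},b_{uw}\}$ and $\{b_{uw},w\}$.
\item[(3)] Create one integer vector for each item, and $m$ copies of an anchor vector for each label.
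\begin{enumerate}
\item[(a)] Each link has one coordinate. It equals $m$ on the two ends of the link and $0$ elsewhere.
\item[(b)] Each label $j$ has $\Lambda m$ coordinates. They equal $2$ on the anchor of $j$ and on the items whose list contains $j$, and $0$ elsewhere.
\end{enumerate}
\item[(4)] Replace each entry $z\in\{0,2,m\}$ by $y+zv$, and output the resulting multiset $P$.
\end{enumerate}
\end{minipage}}
\caption{The reduction from Max-Cut. The pair $(y,v)$ is used only in step (4).}
\label{fig:red}
\end{Algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Assume non-uniform Gap-ETH, and let $D$ be any Bregman divergence.
There are constants $c,\eps_0>0$ such that the following holds, in the sense of Definition~\ref{def:needs}, for all $k\ge3$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If $D$ is admissible, then a $(1+\eps)$-approximation needs time $2^{\Omega(k\cdot f_D(\eps))}$.
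\item[(ii)] If $D$ is not admissible, then it needs time $2^{\Omega(k\cdot 2^{c/\eps})}$.
\end{enumerate}
The constants depend on $D$ only through $\beta$ in (i), and do not depend on $D$ in (ii).
\end{theorem}

We need some notation for the behavior of $D$ on a segment $x(t)=y+tv$ of $\X$, where $v\neq 0$.
Define
$$\nu[s,t]=\langle\nabla\phi(x(t))-\nabla\phi(x(s)),v\rangle\qquad(s\le t).$$
This is a measure without atoms, and it is positive on every nontrivial interval.
An affine change of parameter, including a reversal, multiplies it by a positive constant.
For $\Psi(t)=D(x(t),x(0))$ we have $\Psi'(t)=\nu[0,t]$ and
\begin{equation}\label{eq:nu}
\Psi(t)=\int_0^t(t-s)\,d\nu(s),\qquad D(x(0),x(t))=\int_0^t s\,d\nu(s)=t\Psi'(t)-\Psi(t).
\end{equation}
Cut a segment into $m\ge2$ equal {\em cells}.
We consider the largest share of $\nu$ that the first cell, or the second cell, can have:
$$\tau(m)=\sup\frac{\nu[0,1]}{\nu[0,m]},\qquad\sigma(m)=\sup\frac{\nu[1,2]}{\nu[0,m]}.$$
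The suprema range over all segments of $\X$ parametrized by $[0,m]$.
Both are positive and nonincreasing in $m$.

The proof has three steps.
Lemmas~\ref{lem:label}--\ref{lem:sound} show that a $(K,m,S)$-hard pair lets us encode a graph with $\Omega(km)$ edges at accuracy $\Omega(1/S)$.
Lemma~\ref{lem:pair} finds such a pair for every $D$, with an absolute constant $K$ and with $S=O(1/\sigma(3m))$.
Finally, Lemmas~\ref{lem:log}--\ref{lem:sample} bound $\sigma$ from below.
For admissible $D$ it is at least a constant multiple of $\tau$, which determines $f_D$.
For every other $D$ it is $\Omega(1/\log m)$.

We start with the items.
Let $W$ be the set of items.
Then $|W|\le6N$, there are exactly $6N$ links, and each item is in at most $6$ links.
A {\em labeling} gives each item a label from its list.
A link is {\em satisfied} if its ends get the same label, and $\val$ denotes the number of satisfied links.

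\begin{lemma}\label{lem:label}
Some labeling has $\val\ge2N+\mc(G)$.
In any labeling, the types of the labels of $V$ define a cut of size at least $\val-2N$.
\end{lemma}
\begin{proof}
The links of an edge $uw$ form the cycle $u,a_{uw},b_{uw},w,a_{wu},b_{wu}$.
In order, they are satisfied exactly when both their ends have type $1,2,0,1,2,0$.
So two consecutive links are never both satisfied, and at most three are.
If three are, then they alternate, which forces $u$ and $w$ to have different types.

Conversely, fix the types of $u$ and $w$.
If they are $1$ and $0$, we can satisfy $\{u,a_{uw}\}$, $\{b_{uw},w\}$ and $\{a_{wu},b_{wu}\}$, and symmetrically if they are $0$ and $1$.
If they are equal, we can satisfy the two links of that type.
The items $a$ and $b$ are private to their edge, so these choices can be made for all edges at once.
\end{proof}

Now fix a $(K,m,S)$-hard pair and put
$$\eta=\frac{\rho}{72K\Lambda}\le\frac1{16K},\qquad\xi=\xi(K)=\frac{\eta}{120}.$$
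Suppose that $m\ge1/\xi$ and $N\le\xi km$.
Since $k'\ge k/5$, each label appears in at most $6\lceil2N/k'\rceil\le60N/k+6\le\eta m$ lists.

The function $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$.
Hence $s\,\Phi(z/s)$ is nonincreasing in $s$.
Write $\lambda=\Phi(2)$. Definition~\ref{def:pair} gives
\begin{equation}\label{eq:phi}
\lambda=2\Phi(1)+1,\qquad\Phi(z)\le Kz^2/2,\qquad 1\le\lambda\le2K,\qquad\Phi(m)\le Sm,
\end{equation}
and also $S\ge\Phi'(2)\ge\Phi(2)-\Phi(1)\ge1$.

Consider a cluster $Q$ with $s$ points, counted with multiplicity.
Let $n_j$ be the number of its points that have entry $2$ in the coordinates of label $j$.
Let $i_e\in\{0,1,2\}$ be the number of ends of the link $e$ that lie in $Q$. Define
$$F(Q)=\sum_j s\,\Phi\Big(\frac{2n_j}{s}\Big),\qquad H(Q)=\sum_e\frac sm\,\Phi\Big(\frac{m\,i_e}{s}\Big),\qquad\gain=\sum_Q\big(\Lambda F(Q)+H(Q)\big).$$
Apply (\ref{eq:centroid}) to each cluster with the center $(y,\ldots,y)$.
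This shows that the cost of a partition is
\begin{equation}\label{eq:cost}
\gamma m\cdot(U-\gain),\qquad\text{where}\quad U=\Lambda\lambda(n+|W|)+12N\,\Phi(m)/m
\end{equation}
and $n=km+|W|$.
The next two lemmas compare the gain with $U_0+\val$, where $U_0=\Lambda\lambda n+12N\Phi(1)$.

\begin{lemma}\label{lem:complete}
Every labeling gives a partition into $k$ parts with $\gain\ge U_0+\val-24K\eta N$.
Moreover, $\Delta_k(P)\le\gamma m\cdot24K\Lambda SN$.
\end{lemma}
\begin{proof}
Let $Q_j$ consist of the anchor of $j$ and the items labeled $j$.
Its size satisfies $m\le s\le(1+\eta)m$.
Also $n_j=s$, so $F(Q_j)\ge\lambda s$.
For $i\in\{1,2\}$,
$$\frac sm\,\Phi\Big(\frac{mi}{s}\Big)\ge\Phi(i-i\eta)\ge\Phi(i)-Ki^2\eta .$$
So every link contributes at least $2\Phi(1)-4K\eta$ to $\sum_jH(Q_j)$, and by (\ref{eq:phi}) a satisfied link contributes at least $2\Phi(1)+1-4K\eta$.
Summing over the $6N$ links proves the first claim.

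The same partition has $\gain\ge\Lambda\lambda n$.
By (\ref{eq:phi}) and (\ref{eq:cost}), its cost is at most $\gamma m(\Lambda\lambda|W|+12NS)\le\gamma m(12K\Lambda+12S)N$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:sound}
From any clustering one can read off a labeling with $\gain\le U_0+\val+24K\Lambda\eta N$.
\end{lemma}
\begin{proof}
Call an item {\em settled} if its cluster contains exactly one anchor and the label of that anchor is in its list.
Give each settled item this label, and label the remaining $R$ items arbitrarily from their lists.
Let $h$ be the number of anchors that share a cluster with another anchor.
Call a cluster {\em small} if it has fewer than $m$ points.
Small clusters contain no anchor, and $k-h$ clusters contain exactly one.
So there are at most $h$ small clusters.

We first bound the terms of $F(Q)$, for a cluster $Q$ with $s$ points of which $t$ are items.
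There are three kinds of labels $j$.
\begin{itemize}
\item {\em The anchor of $j$ is not in $Q$.}
These labels have $n_j\le\eta m$, and their $n_j$ sum to at most $2t$.
Together they contribute at most $\sum_j2Kn_j^2/s\le4K\eta mt/s$.
This is at most $4K\eta m$ if $Q$ is small, and at most $4K\eta t$ otherwise.
\item {\em The anchor of $j$ is the only anchor in $Q$.}
By convexity the term is at most $\lambda n_j$.
Here $n_j$ is $m$ plus the number of settled items in $Q$.
\item {\em The anchor of $j$ is one of several in $Q$.}
Then $s\ge2m$ and $n_j\le(1+\eta)m$, so the term is at most
$$2m\,\Phi(1+\eta)\le m\,(2\Phi(1)+4K\eta)\le m\,(\lambda-1/2).$$
\end{itemize}
Summing over the clusters, and using $\lambda\ge1$ and $4K\eta\le1/4$,
\begin{equation}\label{eq:F}
\sum_QF(Q)\le\lambda(n-R)-\frac{hm}2+4K\eta\,(hm+|W|)\le\lambda n-R-\frac{hm}4+24K\eta N .
\end{equation}

Next we bound $H$.
Every cluster has $\sum_ei_e^2\le2\sum_ei_e\le12s$, so $H(Q)\le\frac{Km}{2s}\sum_ei_e^2\le6Km$.
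We use this bound for the small clusters.
In any other cluster the term of $e$ is at most $\Phi(i_e)$, because $s\ge m$.
Over these clusters a link therefore contributes at most $2\Phi(1)$, plus $1$ if its ends lie in the same cluster.
A link whose ends lie in the same cluster is satisfied or has an unsettled end. Hence
\begin{equation}\label{eq:H}
\sum_QH(Q)\le12N\Phi(1)+\val+6R+6Khm .
\end{equation}
Add $\Lambda$ times (\ref{eq:F}) to (\ref{eq:H}).
Since $\Lambda=24K$, the coefficients of $R$ and $h$ are at most zero.
\end{proof}

\begin{corollary}\label{cor:red}
Let $(y,v)$ be $(K,m,S)$-hard, and let $k\ge3$, $m\ge1/\xi$, $N\le\xi km$ and $\eps\le\xi/S$.
Then $P$ has $n,d=O(Kkm)$, and any $(1+\eps)$-approximate clustering of $P$ yields a cut of $G$ of size at least $\mc(G)-\rho N$.
Building the array of symbols and recovering the cut take polynomial time, and do not evaluate $D$.
\end{corollary}
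\begin{proof}
We have $n\le km+6N$ and $d=\Lambda km+6N$.
By (\ref{eq:cost}) and Lemma~\ref{lem:complete}, the gain of the given clustering is within $24K\Lambda S\eps N$ of the largest gain of any partition into $k$ parts.
By Lemmas~\ref{lem:label}--\ref{lem:sound}, its labeling has
$$\val\ge2N+\mc(G)-(24K\eta+24K\Lambda\eta+24K\Lambda S\eps)N .$$
Since $S\eps\le\eta$, the bracket is at most $72K\Lambda\eta=\rho$.
The second part of Lemma~\ref{lem:label} gives the cut.
\end{proof}

We now show that hard pairs always exist.
The measure $\nu$ may be very irregular.
However, on a segment that nearly attains the supremum defining $\sigma$, the cells that follow the second cell cannot be much heavier than it.
This is all the regularity we need.

\begin{lemma}\label{lem:pair}
For every Bregman divergence and every $m\ge2$ there is a $(48,\,m,\,8/\sigma(3m))$-hard pair.
\end{lemma}
\begin{proof}
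Choose a segment $x(t)=x(0)+tv$, $0\le t\le3m$, such that $\nu[1,2]\ge\omega/2$, where $\omega=\sigma(3m)\,\nu[0,3m]$.
For $1/2\le t\le3m/2$, the interval $[t,t+\frac12]$ is the second of the $3m$ cells of $[t-\frac12,\,t-\frac12+\frac{3m}2]\subseteq[0,3m]$.
So its measure is at most $\omega$.
Covering $[\frac12,t]$ by such intervals gives
$$\nu[\tfrac12,t]\le\lceil2t-1\rceil\,\omega\le2t\omega\qquad(\tfrac12\le t\le\tfrac{3m}2).$$
Let $t^*$ maximize the continuous function $\nu[\frac12,t]-6\omega t$ on this range.
Comparing with $t=1/2$ gives $-4\omega t^*\ge-3\omega$.
Hence $1/2\le t^*\le3/4$, and $t^*+m\le3m/2$.

Take $y=x(t^*)$.
By the choice of $t^*$, for $0\le z\le m$,
$$\gamma\,\Phi'(z)=\nu[t^*,t^*+z]\le6\omega z,\qquad\text{and}\qquad\gamma\,\Phi'(m)\le\nu[0,3m]=\omega/\sigma(3m).$$
It remains to show that $\gamma\ge\omega/8$. By (\ref{eq:nu}),
$$\gamma=\int_{t^*}^{t^*+2}\min\{t-t^*,\;t^*+2-t\}\,d\nu(t).$$
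The integrand is at least $1/4$ on $[1,2]$, so $\gamma\ge\nu[1,2]/4\ge\omega/8$.
\end{proof}

The next lemma is the source of the gap between the two cases of the main theorem.

\begin{lemma}\label{lem:log}
For every Bregman divergence and every $m\ge2$:
\begin{enumerate}
\item[(a)] $\tau(m)\le4\,\sigma(m)\log_2m$.
\item[(b)] If $\tau(m)\le1/2$, then $D$ is $\frac1{2m}$-symmetric.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a segment parametrized by $[0,m]$, and let $t_j=(2/3)^j$ for $j\ge1$.
The intervals $[t_j,3t_j/2]$ tile $(0,1]$.
The $j$-th of them is the second of the $m$ cells of $J_j=[t_j/2,\,(m+1)t_j/2]\subseteq[0,m]$.
A point lies in at most $1+\log_{3/2}(m+1)\le4\log_2m$ of the intervals $J_j$.
As $\nu$ has no atom at $0$,
$$\nu[0,1]\le\sigma(m)\sum_j\nu(J_j)\le4\,\sigma(m)\log_2m\cdot\nu[0,m].$$

(b) Given $p\ne q$, parametrize their segment so that $q=x(0)$ and $p=x(m)$.
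By (\ref{eq:nu}), $D(q,p)\ge\nu[1,m]\ge\nu[0,m]/2\ge D(p,q)/(2m)$.
\end{proof}

For approximately symmetric $D$ the logarithm in part (a) can be removed.

\begin{lemma}\label{lem:sym}
Let $D$ be $\beta$-symmetric, let $B=\lceil(2/\beta)^{1/\beta}\rceil$, and let $m\ge2$ and $T\ge1$ be integers.
\begin{enumerate}
\item[(a)] $\tau(Tm)\le\beta^{-1}T^{-\beta}\,\tau(m)$.
\item[(b)] $\tau(m)\le2B\,\sigma(m)$.
\item[(c)] $D$ satisfies the approximate triangle inequality with $\alpha=1/(\beta(1-2^{-\beta}))$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:nu}) and symmetry, every segment satisfies
\begin{equation}\label{eq:ode}
(1+\beta)\,\Psi(t)\le t\,\Psi'(t)\le(1+1/\beta)\,\Psi(t).
\end{equation}
The left inequality says that $\Psi(t)/t^{1+\beta}$ is nondecreasing.
Combining this with both inequalities, for $0<\kappa\le1$,
\begin{equation}\label{eq:decay}
\nu[0,\kappa t]\le(1+1/\beta)\,\kappa^\beta\,\Psi(t)/t\le\beta^{-1}\kappa^\beta\,\nu[0,t].
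\end{equation}

(a) We have $\nu[0,1]\le\beta^{-1}T^{-\beta}\nu[0,T]$ by (\ref{eq:decay}), and $\nu[0,T]\le\tau(m)\,\nu[0,Tm]$.

(b) By (\ref{eq:decay}), $\nu[0,1/B]\le\nu[0,1]/2$, so $\nu[0,1]\le2\nu[1/B,1]$.
For $1\le i<B$, the interval $[\frac iB,\frac{i+1}B]$ is the second of the $m$ cells of $[\frac{i-1}B,\frac{i-1+m}B]\subseteq[0,m]$.
Hence $\nu[1/B,1]\le B\sigma(m)\,\nu[0,m]$.

(c) Let $q=x(0)$ and $p=x(1)$.
By (\ref{eq:centroid}), $\Delta_1(\{p,q\})=\Psi(1)-2\Psi(1/2)\ge(1-2^{-\beta})D(p,q)$.
On the other hand, $\Delta_1(\{p,q\})\le D(p,c)+D(q,c)\le(D(p,c)+D(c,q))/\beta$ for every $c$.
\end{proof}

We now show that $\tau$ determines the sample size.
In other words, multisets with two distinct points are the hardest ones to sample from, up to constants.

\begin{lemma}\label{lem:sample}
Let $D$ be $\beta$-symmetric and let $0<\eps,\delta\le1$.
\begin{enumerate}
\item[(a)] If $\tau(m)\le\beta\eps\delta/4$, then $m$ is $(\eps,\delta)$-good. In particular, $D$ has the sampling property.
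\item[(b)] $\tau(2f_D(\eps))\le2\eps/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First let $d=1$.
Write $\mu=\Gamma(P)$ and $\bar D(p,q)=D(p,q)+D(q,p)=\langle\nabla\phi(p)-\nabla\phi(q),p-q\rangle$.
Let $X_0,\ldots,X_m$ be independent uniform samples from $P$.
Let $Z$ be the mean of $X_1,\ldots,X_m$, and let $Y=Z+(X_0-Z)/(m+1)$ be the mean of all the samples.
The definition of $\tau(m+1)\le\tau(m)$, applied to the segment from $Z$ to $X_0$, gives
\begin{equation}\label{eq:loo}
\langle\nabla\phi(Y)-\nabla\phi(Z),\,X_0-Z\rangle\le\tau(m)\,\langle\nabla\phi(X_0)-\nabla\phi(Z),\,X_0-Z\rangle .
\end{equation}
Since $Y$ is symmetric in the samples, $\E\langle\nabla\phi(Y),X_0-Z\rangle=0$.
Since $X_0$ and $Z$ are independent and both have mean $\mu$,
$$\E\langle\nabla\phi(Z),Z-X_0\rangle=\E\bar D(Z,\mu),\qquad\E\langle\nabla\phi(X_0),X_0-Z\rangle=\E\bar D(X_0,\mu)\le\frac{2\Delta_1(P)}{\beta|P|}.$$
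Taking expectations in (\ref{eq:loo}) gives $\E\bar D(Z,\mu)\le\tau(m)\big(\E\bar D(X_0,\mu)+\E\bar D(Z,\mu)\big)$.
As $\tau(m)\le1/2$,
$$|P|\cdot\E D(\mu,Z)\le\frac{4\tau(m)}\beta\,\Delta_1(P)\le\eps\delta\,\Delta_1(P).$$
Both sides are additive over coordinates, so this holds for every $d$.
By (\ref{eq:centroid}) the left side is the expected excess cost of $Z$, and Markov's inequality shows that $m$ is good.
Such an $m$ exists, because $\tau(m)\to0$ by Lemma~\ref{lem:sym}(a).

(b) Let $m=f_D(\eps)$ and take a segment parametrized by $[0,2m]$.
Let $P$ consist of $x(2m)$ and $2m-1$ copies of $x(0)$, so that $\Gamma(P)=x(1)$.
With probability at least $1/2$, all $m$ samples equal $x(0)$.
So $x(0)$ must be a $(1+\eps)$-approximate center, and by (\ref{eq:centroid}),
$$2m\,\Psi(1)\le\eps\,\Delta_1(P)\le\eps\,\Psi(2m)\le2m\eps\,\nu[0,2m].$$
Finally, $\nu[0,1]\le(2/\beta)\Psi(1)$ by (\ref{eq:ode}).
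\end{proof}

\begin{corollary}\label{cor:f}
Let $D$ be $\beta$-symmetric. Then $D$ is admissible and $\beta/(8\eps)\le f_D(\eps)=O(\eps^{-1/\beta})$.
Moreover, for every $A\ge1$ there is $T=T(A,\beta)$ such that
\begin{enumerate}
\item[(a)] $f_D(\eps/A)\le T f_D(\eps)$, and
\item[(b)] $f_D(\eps)\le Tm$ whenever $\sigma(m)\le A\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Admissibility follows from Lemmas~\ref{lem:sym}(c) and~\ref{lem:sample}(a).
Lemmas~\ref{lem:sym}(a) and~\ref{lem:sample}(a) together show that, for all $m\ge2$ and $0<\eps'\le1$,
$$f_D(\eps')\le m\cdot\Big\lceil\big(20\,\tau(m)/(\beta^2\eps')\big)^{1/\beta}\Big\rceil .$$
With $m=2$ this is the upper bound on $f_D$.
With $m=2f_D(\eps)$ and $\eps'=\eps/A$ it gives (a), by Lemma~\ref{lem:sample}(b).
With $\eps'=\eps$ it gives (b), by Lemma~\ref{lem:sym}(b).

For the lower bound, cut a segment into $2m$ cells.
The heaviest cell is at one end of some run of $m$ consecutive cells, so $\tau(m)\ge1/(2m)$.
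Now apply Lemma~\ref{lem:sample}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=\xi(48)$ and $A=8/\xi$.
In each case we choose an $m$ with $\sigma(3m)\ge A\eps$.

If $D$ is admissible, let $m=\lfloor f_D(\eps)/(4T)\rfloor$ with $T=T(A,\beta)$.
Then $f_D(\eps)>T\cdot3m$, so $\sigma(3m)>A\eps$ by Corollary~\ref{cor:f}(b).

If $D$ is not admissible, then by Corollary~\ref{cor:f} it is not $\beta$-symmetric for any $\beta$.
Lemma~\ref{lem:log} then gives $\sigma(m')>1/(8\log_2m')$ for all $m'\ge2$.
So we may take $c=1/(8A)$ and $m=\lfloor2^{c/\eps}/3\rfloor$.

In both cases $m\to\infty$ as $\eps\to0$, by Corollary~\ref{cor:f} in the first case.
Choose $\eps_0$ so that $m\ge1/\xi$ and so that $\xi km$ is large enough for Theorem~\ref{thm:cut}.
Lemma~\ref{lem:pair} gives a $(48,m,S)$-hard pair $(y,v)$ with $S=8/\sigma(3m)\le\xi/\eps$.
Let $\Sigma=\{y,\,y+2v,\,y+mv\}$.
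By Corollary~\ref{cor:red}, circuits for $(1+\eps)$-approximation over $\Sigma$, one for each pair $n,d=O(km)$, solve the task of Theorem~\ref{thm:cut} on all graphs with at most $\xi km$ edges.
The overhead is polynomial in $km$.
So one of these circuits has size $2^{\Omega(km)}$.
\end{proof}

\section{The $k$-means Problem and Other Explicit Divergences}\label{sec:kmeans}

For rational $0\le\theta\le1$, let $D_\theta$ be the Bregman divergence on $(0,\infty)$ with $\phi''(x)=x^{\theta-1}$.
Then $D_1$ is half the squared Euclidean distance, and $D_0$ is the generalized KL divergence.
For this family the hard pair is explicit, so the lower bound holds for ordinary randomized algorithms under ordinary Gap-ETH.

\begin{theorem}\label{thm:explicit}
For $\theta>0$, the divergence $D_\theta$ is admissible and $f_{D_\theta}(\eps)=\Theta(\eps^{-1/\theta})$.
Under Gap-ETH there is $c=c(\theta)>0$ such that no algorithm gives a $(1+\eps)$-approximation for $D_\theta$, for all small $\eps$, in time
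$$2^{ck/\eps^{1/\theta}}\cdot\mathrm{poly}(n,d)\quad\text{if }\theta>0,\qquad\qquad 2^{ck\cdot2^{c/\eps}}\cdot\mathrm{poly}(n,d)\quad\text{if }\theta=0 .$$
This holds for inputs with integer coordinates in $[1,n]$, and even if $k$ is restricted to one constant $k\ge3$, or to $k=\lceil\eps^{-a}\rceil$ for a fixed rational $a>0$.
In particular, the exponent $\tilde O(k/\eps)$ of~\cite{jky} for $k$-means cannot be improved to $o(k/\eps)$.
\end{theorem}
\begin{proof}
Let $\theta>0$. The density of $\nu$ is nonincreasing, so the heaviest of the $m$ cells of an interval $[u,u+\ell]$ is the leftmost one.
The function $((u+t)^\theta-u^\theta)/t^\theta$ is nondecreasing in $t$, so the share of that cell is at most $m^{-\theta}$.
The share tends to $m^{-\theta}$ as $u\to0$.
Thus $\tau(m)=m^{-\theta}$, and the first claim follows from Lemma~\ref{lem:log}(b), Corollary~\ref{cor:f} and Lemma~\ref{lem:sample}.

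For any $0\le\theta\le1$, take $y=v=1$. Then
$$\gamma=\int_0^2\min\{z,2-z\}\,(1+z)^{\theta-1}dz\ge\frac13,\qquad\gamma\,\Phi'(z)=\int_1^{1+z}x^{\theta-1}dx\le z .$$
So this pair is $(3,m,S_m)$-hard, with $S_m=\lceil3m^\theta/\theta\rceil$ for $\theta>0$ and $S_m=3\lceil\log_2(m+1)\rceil$ for $\theta=0$.
The resulting points have coordinates in $\{1,3,m+1\}$.

Let $\xi=\xi(3)$ and $\eps_m=\xi/S_m$, and let $k_m$ be the value of $k$ prescribed for $\eps_m$.
Given a graph with $N$ edges, take the least $m$ with $\xi k_mm\ge N$.
The ratio of consecutive values of $k_mm$ tends to $1$.
So for large $N$ we have $k_mm\le2N/\xi$, as well as $m\ge1/\xi$ and $k_m\ge3$.
If $\theta>0$, then $\eps_m^{-1/\theta}=O(m)$.
If $\theta=0$ and $c\le\xi/3$, then $2^{c/\eps_m}=O(m)$.
By Corollary~\ref{cor:red}, the algorithm would solve the task of Theorem~\ref{thm:cut} in time $2^{O(cN)}\cdot\mathrm{poly}(N)$.
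This is impossible for small $c$.
\end{proof}

Under ETH alone, sparsification~\cite{ipz} and the quasi-linear PCP theorem~\cite{dinur07} give Theorem~\ref{thm:cut} with $N/\mathrm{polylog}\,N$ in place of $\Omega(N)$.
So if Gap-ETH is replaced by the corresponding form of ETH, the same proofs give Theorems~\ref{thm:main} and~\ref{thm:explicit} with each exponent $L$ replaced by $L/\mathrm{polylog}\,L$.

\end{document}
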